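\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,array}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\XR}{\hat{\mathcal{X}}}
\newcommand{\Real}{\mathbb{R}}

\begin{document}
\title{\huge A Short Proof of the Conditions for Exact Convex Relaxation and No Spurious Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Low certify that a non-convex problem has an exact relaxation and benign local optima by means of a Lyapunov-like function and a family of paths. They also prove that, for semianalytic problems, such a certificate must exist whenever the relaxation is exact and every local optimum is global. We give a short proof of both directions under the original hypotheses. The certificate is the least time needed to reach the feasible set at speed at most one without raising the cost. The key step, its upper semicontinuity, comes from a single projection onto a sublevel set of the cost. The construction also yields a condition that is both necessary and sufficient.
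\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{convex} cost can be minimized over a non-convex set by enlarging the set to a convex one, or by searching locally. The first method succeeds when the relaxation is exact, and the second is reliable when all local optima are global. Zhou and Low \cite{ZL} linked these two properties through one certificate. In this paper we prove their result by a simpler argument. Our main concern is the necessity of the certificate \cite[Theorem 3]{ZL}, which is by far the longer half of their proof.

\subsection{Related Works}
The sufficient condition first appeared in \cite{ZL20}, and the necessary condition in \cite{ZL}. The only proof of necessity known to us is the original one. It minimizes length over rectifiable paths that end in the feasible set and have their lowest cost at the endpoint. The cost need not be monotone on such a path, so monotonicity has to be proved for the minimizers, through injectivity, a strict triangle inequality and a corner-cutting argument. Short feasible paths that lower the cost are obtained from the connectedness of sublevel sets, the Whitney regularity of subanalytic sets \cite[Theorem 6.10]{BM}, and the structure of semianalytic arcs.

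The tools we use instead are classical. Minimum-time functions and their dynamic programming identity are standard in control \cite{BCD}, as is the use of a value function as a converse Lyapunov function \cite{Sontag}. Selecting an analytic arc and examining the sign of a derivative along it is a familiar argument \cite[\S3]{Milnor}. Projections onto convex sublevel sets were used by Daniilidis, Drusvyatskiy and Lewis \cite{DDL} to construct steepest descent curves. For an affine cost, our certificate is just the distance to the feasible points of no greater cost. Its continuity is then close to the theorem of Zang and Avriel \cite{ZA}, which relates global optimality of local minima to lower semicontinuity of sublevel sets.

\subsection{Contribution}
We work only with $1$-Lipschitz curves along which the cost does not increase. Monotonicity of the cost and equicontinuity then hold by definition, and the class is closed under limits, tails and concatenation. The obstacle to using this class is that the starting point of a curve cannot be moved by attaching a short segment, since the cost may fall and rise again on that segment. Lemma~\ref{lm:reroute} removes the obstacle: follow the segment to its cheapest point, and project everything after that point onto the sublevel set just reached.

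Three ideas are retained from \cite{ZL}: measuring infeasibility by an optimal path, taking Arzel\`a--Ascoli limits, and prolonging a path inside the feasible set to lower its cost. Indeed, \cite[Lemma 10]{ZL} implies that our Lyapunov-like function coincides with theirs. No result of \cite{ZL} is used below. Section~\ref{sec:suff} is a condensed form of their sufficiency argument, and Section~\ref{sec:nece} contains the new proof.

\section{Preliminaries}
We identify $\mathbb{C}^n$ with $\Real^{2n}$, so it is enough to work in $\Real^n$ with the Euclidean norm $\|\cdot\|$. Let $\X\subseteq\XR\subseteq\Real^n$ be nonempty compact sets with $\XR$ convex, and let $f:\XR\to\Real$ be convex and continuous. The problem and its relaxation are
\begin{align}
&\text{minimize } f(x)\quad\text{subject to } x\in\X, \label{eq:opt}\\
&\text{minimize } f(x)\quad\text{subject to } x\in\XR. \label{eq:optR}
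\end{align}
We write $f^*$ for the optimal value of \eqref{eq:optR}. The terms \emph{feasible}, \emph{local optimum} and \emph{global optimum} always refer to \eqref{eq:opt}. A \emph{path} is a continuous map defined on $[0,1]$. The definitions below are those of \cite{ZL}.

\begin{definition}
The relaxation is \emph{exact} if $f>f^*$ on $\XR\setminus\X$.
\end{definition}

Under exactness, the global optima are precisely the points of $\XR$ with cost $f^*$.

\begin{definition}
A local optimum $x$ is a \emph{pseudo} local optimum if a path in $\X$ of constant cost joins $x$ to a point that is not a local optimum. It is \emph{genuine} if it is neither global nor pseudo.
\end{definition}

\begin{definition}\label{def:V}
A \emph{Lyapunov-like function} is a continuous function $V:\XR\to[0,\infty)$ whose zero set is $\X$.
\end{definition}

The certificate consists of such a $V$ and paths $\{h_x\}_{x\in\XR\setminus\X}$ in $\XR$ with two properties.
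\begin{itemize}
\item[(C1)] Each $h_x$ satisfies $h_x(0)=x$, $h_x(1)\in\X$ and $f(h_x(1))<f(x)$, and both $f\circ h_x$ and $V\circ h_x$ are non-increasing.
\item[(C2)] The family $\{h_x\}$ is uniformly bounded and uniformly equicontinuous.
\end{itemize}
Uniform boundedness is automatic, since $\XR$ is compact.

We quote three standard facts.
\begin{itemize}
\item[(F1)] \emph{Arzel\`a--Ascoli.} A uniformly equicontinuous sequence of maps from $[0,1]$ or $[0,\infty)$ into $\XR$ has a subsequence that converges uniformly on bounded intervals.
\item[(F2)] \emph{Projection} \cite[Sec.~1.2]{Schneider}. The nearest-point map onto a nonempty compact convex subset of $\Real^n$ is well defined and $1$-Lipschitz.
\item[(F3)] \emph{Curve selection} (\cite{Loj}; see also \cite[Lemma 2.2.3]{Valette}). If $y$ lies in the closure of a bounded semianalytic set $A\subseteq\Real^n$, then there is a real analytic map $\alpha:(-1,1)\to\Real^n$ with $\alpha(0)=y$ and $\alpha((0,1))\subseteq A$.
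\end{itemize}
Here a set is \emph{semianalytic} if, near each point of $\Real^n$, it is a finite union of sets defined by finitely many real analytic equations and inequalities.

\section{Sufficient Conditions}\label{sec:suff}
In this section $V$ is a Lyapunov-like function, and $V$ and $\{h_x\}$ satisfy (C1) and (C2).

\subsection{Ruling Out Genuine Local Optima}
\begin{theorem}[{\cite[Theorem 1]{ZL}}]\label{thm:suff}
The relaxation is exact, and there is no genuine local optimum.
\end{theorem}
\begin{proof}
For $x\in\XR\setminus\X$ we have $f(x)>f(h_x(1))\geq f^*$, which is exactness.

Let $x$ be a local optimum that is not global, and let $x^*$ be a global optimum. The points $x_m:=x+(x^*-x)/m$ tend to $x$, and $f(x_m)<f(x)$ by convexity. Hence $x_m\notin\X$ for large $m$. By (F1), along a subsequence, $h_{x_m}$ converges uniformly to a path $h$. This path starts at $x$ and has non-increasing cost. It lies in $\X$ because $V(h(t))\leq\lim_m V(x_m)=0$.

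Let $\tau$ be the largest $t$ with $f(h(t))=f(x)$, so that the cost is constant on $[0,\tau]$. The point $h(\tau)$ is a limit of strictly cheaper feasible points: take $h(t)$ with $t\downarrow\tau$ if $\tau<1$, and $h_{x_m}(1)$ if $\tau=1$. Thus $h(\tau)$ is not a local optimum, and $x$ is a pseudo local optimum.
\end{proof}

\subsection{Ruling Out Pseudo Local Optima}
Consider the following two conditions, each required for all $x\in\XR\setminus\X$ and $0\leq t\leq s\leq1$.
\begin{itemize}
\item[(C$'$)] $k\|h_x(t)-h_x(s)\|\leq f(h_x(t))-f(h_x(s))$ for a fixed $k>0$.
\item[(L)] $\|h_x(t)-h_x(s)\|\leq 2V(x)(s-t)$.
\end{itemize}
The first is the hypothesis of \cite[Theorem 2]{ZL}. The second is what our construction will provide.

\begin{theorem}\label{thm:global}
If {\rm(C$'$)} or {\rm(L)} also holds, then every local optimum is global.
\end{theorem}
\begin{proof}
Otherwise take $x$, $x_m$, $h$ and $\tau$ as in the previous proof. Apply the assumed inequality to $h_{x_m}$ with $t=0$ and $s=\tau$. In either case the right side tends to $0$, so $h(\tau)=x$. But $x$ is a local optimum and $h(\tau)$ is not.
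\end{proof}

\section{Necessary Conditions}\label{sec:nece}
\subsection{Results}
\begin{assumption}\label{as}
$\X$ is semianalytic and $f$ is real analytic.
\end{assumption}

As usual, the latter means that near each point of its domain $f$ is the restriction of a real analytic function on an open set. Nothing beyond compactness and convexity is asked of $\XR$.

\begin{theorem}\label{thm:nece}
Let Assumption~\ref{as} hold. If the relaxation is exact and every local optimum is global, then there are a Lyapunov-like function $V$ and paths $\{h_x\}_{x\in\XR\setminus\X}$ satisfying {\rm(C1)}, {\rm(C2)} and {\rm(L)}.
\end{theorem}

This is \cite[Theorem 3]{ZL} with the additional conclusion (L). Combining it with Theorems~\ref{thm:suff} and~\ref{thm:global} gives an equivalence.

\begin{corollary}\label{cor:iff}
Under Assumption~\ref{as}, the relaxation is exact and every local optimum is global if and only if some Lyapunov-like function and family of paths satisfy {\rm(C1)}, {\rm(C2)} and {\rm(L)}.
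\end{corollary}

\subsection{Proof Setup}
The hypotheses of Theorem~\ref{thm:nece} are in force for the rest of this section.

\begin{definition}
A \emph{descent from $x$} is a $1$-Lipschitz map $\gamma:[0,\infty)\to\XR$ such that $\gamma(0)=x$ and $f\circ\gamma$ is non-increasing.
\end{definition}

A tail $\gamma(T+\cdot)$ of a descent is a descent. So is the curve that follows $\gamma$ until time $T$ and then follows any descent from $\gamma(T)$. The first lemma moves the starting point of a descent.

\begin{lemma}\label{lm:reroute}
Let $\gamma$ be a descent from $x$, let $T\geq0$ and $x'\in\XR$, and put $d:=\|x'-x\|$. If $f\geq f(\gamma(T))$ on the segment $[x',x]$, then some descent $\tilde\gamma$ from $x'$ satisfies $\tilde\gamma(d+T)=\gamma(T)$.
\end{lemma}
\begin{proof}
Let $g$ traverse the segment from $x'$ to $x$ at unit speed during $[0,d]$, and set $g(d+t):=\gamma(t)$ for $t\geq0$. Let $c$ be the minimum of $f\circ g$ on $[0,d]$, attained at time $a$. Let $P$ be the projection onto the compact convex set $S:=\{w\in\XR: f(w)\leq c\}$. Then
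\begin{equation}\label{eq:proj}
f(P(w))=\min\{f(w),c\}\qquad\text{for all } w\in\XR.
\end{equation}
This is clear for $w\in S$. If we had $f(w)>c>f(P(w))$, the segment $[P(w),w]$ would contain a point of cost $c$, which would lie in $S$ and be closer to $w$ than $P(w)$ is.

Define
\[
\tilde\gamma(t):=\begin{cases} g(t), & 0\leq t\leq a,\\ P(g(t)), & t\geq a.\end{cases}
\]
The two formulas agree at $a$, and $\tilde\gamma$ is $1$-Lipschitz by (F2). Its cost is non-increasing on $[0,a]$, because $f\circ g$ is convex there and is smallest at $a$. By \eqref{eq:proj}, its cost equals $c$ on $[a,d]$ and equals $\min\{f(\gamma(t)),c\}$ at time $d+t$. So $\tilde\gamma$ is a descent from $x'$. Finally, $\gamma(T)\in S$ by hypothesis, and hence $\tilde\gamma(d+T)=P(\gamma(T))=\gamma(T)$.
\end{proof}

\begin{lemma}\label{lm:arc}
If $y\in\X$ and $f(y)>f^*$, then some descent $\sigma$ from $y$ stays in $\X$ and has $f(\sigma(t))<f(y)$ for all $t>0$.
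\end{lemma}
\begin{proof}
The point $y$ is not a global optimum, hence not a local one. It therefore lies in the closure of the bounded semianalytic set $A:=\{w\in\X: f(w)<f(y)\}$. Take $\alpha$ from (F3). Near $0$, the function $f\circ\alpha$ is analytic and not constant, so its derivative has no zero in some interval $(0,\delta]$ with $0<\delta<1$. The derivative is negative there, since $f(\alpha(\delta))<f(\alpha(0))$. Let $K>0$ be a Lipschitz constant of $\alpha$ on $[0,\delta]$, and put $\sigma(t):=\alpha(\min\{t/K,\delta\})$.
\end{proof}

\subsection{Construction}
For $x\in\XR$, define
\begin{equation}\label{eq:V}
V(x):=\inf\{T\geq0:\ \gamma(T)\in\X\text{ for a descent $\gamma$ from $x$}\}.
\end{equation}
A minimizer $x^*$ of \eqref{eq:optR} lies in $\X$ by exactness. Moving straight from $x$ to $x^*$ at unit speed and stopping there is a descent, by convexity. Hence $0\leq V\leq D$, where $D$ is the diameter of $\XR$.

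\begin{lemma}\label{lm:lsc}
The infimum in \eqref{eq:V} is attained, and $V$ is lower semicontinuous.
\end{lemma}
\begin{proof}
Suppose that $x_m\to x$, that $T_m\to T$, and that $\gamma_m$ is a descent from $x_m$ with $\gamma_m(T_m)\in\X$. By (F1) and the continuity of $f$, a subsequence converges to a descent $\gamma$ from $x$, uniformly on bounded intervals. Along it, $\gamma(T)=\lim_m\gamma_m(T_m)\in\X$.

Taking $x_m=x$ and $T_m\to V(x)$ proves attainment. For an arbitrary sequence $x_m\to x$, taking $T_m=V(x_m)$ along a subsequence that realizes the lower limit proves $V(x)\leq\liminf_m V(x_m)$.
\end{proof}

For each $x\in\XR$ we now choose a descent $\gamma_x$ from $x$. Until time $V(x)$ it follows a minimizer in \eqref{eq:V}, arriving at a point $y\in\X$ with $f(y)\leq f(x)$. Afterwards it rests at $y$ if $f(y)=f^*$, and it follows the descent of Lemma~\ref{lm:arc} otherwise. Thus for every $T>V(x)$ we have $\gamma_x(T)\in\X$ and
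\begin{equation}\label{eq:key}
f(\gamma_x(T))=f^*\quad\text{or}\quad f(\gamma_x(T))<f(x).
\end{equation}
For $x\in\XR\setminus\X$, the required path is
\[
h_x(t):=\gamma_x\bigl(2V(x)\,t\bigr),\qquad t\in[0,1].
\]

\subsection{Verification}
\subsubsection{$V$ satisfies Definition~\ref{def:V}}
Since \eqref{eq:V} is attained, $V(x)=0$ exactly when $x\in\X$. By Lemma~\ref{lm:lsc}, only upper semicontinuity remains. Fix $x\in\XR$ and $T>V(x)$. In both cases of \eqref{eq:key}, there is a ball $B$ centered at $x$ such that $f\geq f(\gamma_x(T))$ on the convex set $B\cap\XR$. Lemma~\ref{lm:reroute} then gives
\[
V(x')\leq T+\|x'-x\|\qquad\text{for all } x'\in B\cap\XR.
\]
Letting $x'\to x$ and then $T\downarrow V(x)$ yields $\limsup_{x'\to x}V(x')\leq V(x)$.

\subsubsection{(C1) holds}
Let $x\in\XR\setminus\X$. The path $h_x$ starts at $x$ and has non-increasing cost. Since $2V(x)>V(x)$, it ends in $\X$, and \eqref{eq:key} applies with $T=2V(x)$. Exactness gives $f^*<f(x)$, so $f(h_x(1))<f(x)$ in both cases.

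For $0\leq t\leq V(x)$, the tail of $\gamma_x$ shows that $V(\gamma_x(t))\leq V(x)-t$. Following $\gamma_x$ until time $t$, and then a minimizer from $\gamma_x(t)$, shows the reverse inequality. For larger $t$, the point $\gamma_x(t)$ is feasible. Therefore
\[
V(\gamma_x(t))=\max\{V(x)-t,\,0\},
\]
and $V\circ h_x$ is non-increasing.

\subsubsection{(C2) and (L) hold}
As $\gamma_x$ is $1$-Lipschitz, $h_x$ is $2V(x)$-Lipschitz, which is (L). In particular, all the $h_x$ are $2D$-Lipschitz maps into the compact set $\XR$, which gives (C2). This proves Theorem~\ref{thm:nece}. \hfill$\qedsymbol$

\section{Conclusion and Discussion}
\begin{table}[ht]
\caption{The two proofs of the necessary condition}
\label{tb}
\centering
\begin{tabular}{|>{\raggedright\arraybackslash}p{18mm}|>{\raggedright\arraybackslash}p{34mm}|>{\raggedright\arraybackslash}p{22mm}|}
\hline
Step & In \cite{ZL} & Here\\
\hline
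Monotone cost & Injectivity, strict triangle inequality, corner cutting (Lemmas 9, 10, Corollary 4) & By definition\\
\hline
Equicontinuity & Arc-length reparameterization (Lemma 2) & By definition\\
\hline
Optimal paths & Arzel\`a--Ascoli and semicontinuity of length (Lemmas 7, 8) & Arzel\`a--Ascoli\\
\hline
Feasible arcs & Connectedness, Whitney regularity, structure of arcs (Lemmas 3--5) & Curve selection at one point\\
\hline
Upper semicontinuity and strict decrease & Separate path constructions, joined by an intermediate statement (Lemma 6) & One projection and property \eqref{eq:key}\\
\hline
\end{tabular}
\end{table}

Table~\ref{tb} compares the two arguments step by step. Once the starting point of a descent can be moved, the necessary condition reduces to elementary properties of a minimum-time function. The same construction gives (L), and with it the equivalence in Corollary~\ref{cor:iff}.

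Assumption~\ref{as} and the absence of spurious local optima enter only through Lemma~\ref{lm:arc}. The certificate therefore exists for every problem with an exact relaxation that satisfies the conclusion of that lemma, whether or not its data are analytic.

\end{document}
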